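\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{^\intercal}
\newcommand{\rs}{r_{\mathrm{stat}}}
\newcommand{\qed}{\hfill$\square$}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{How small can the sample space be? Worst-case bounds for pathwise stochastic shielding with mixed noise sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic shielding approximates a measured quantity in a Markov network by discarding the noise on most edges. Schmidt and Thomas interpreted it as a map to a smaller sample space, and found the best such map among those that discard edges. We optimize over all approximations driven by $r$ Brownian motions of the original filtration, including nonlinear and adaptive ones. We work with the Ornstein--Uhlenbeck limit, a binary measurement, a relaxation rate (Poincar\'e constant) of at least one, and exit rates of at most $\kappa$. We determine how many sources are needed for a small pathwise mean square error $\eps$, in the worst case over networks of all sizes. For constant rates and a fixed bound $A$ on the cycle affinities, the number is asymptotic to
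$\log\kappa\,\log(1/\eps)/(2\pi\arctan(2\pi/A))$
as $\kappa\to\infty$ and $\eps\to0$. We also find its order uniformly in $A$. For prescribed periodic rates that are linear combinations of $p\ge2$ functions of time, the number is $\exp\big((1+o(1))\sqrt{\log p\,\log(1/\eps)}\big)$ at fixed $p$ and $\kappa\ge2$. For arbitrary periodic rates it has order $\kappa/\sqrt\eps$. The last two lower bounds use rapidly switched networks that satisfy detailed balance at every instant.
\end{abstract}

\section{Introduction}

A large population of ion channels is commonly described by a Langevin equation with one Brownian motion for each transition in the state graph. Usually only one linear function of the state, the conductance, affects the rest of the cell. It is natural to ask how much of the randomness is needed to reproduce this one quantity.

The stochastic shielding method of Schmandt and Gal\'an \cite{SG} keeps the noise only on transitions that change the conductance. Schmidt and Thomas \cite{ST} placed the full and reduced processes on one probability space, with the reduced process adapted to a filtration generated by fewer Brownian motions. They posed the problem of finding the optimal reduction of this kind. They solved it for reductions that keep a subset of the edges: the mean square error is the sum of the importances $R_k$ of the discarded edges. Later work showed that separated timescales can make hidden edges the most important \cite{SGT}, and extended the decomposition by edges to spiking neurons \cite{PT20,PT21}.

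A source need not belong to a single edge, however. Reciprocal edges can share one \cite{OS}, and $n-1$ linear combinations of the edge noises reproduce an $n$-state Langevin model exactly \cite{MBZ}. That count still grows with the network. We know of no earlier lower bound for shielding that applies to general reductions of the sample space.

Here we give such lower bounds, together with matching upper bounds. The importances $R_k$ are the diagonal entries of a positive semidefinite matrix. Lemma \ref{lem:opt} shows that the least error attainable with $r$ sources is the sum of the eigenvalues of this matrix after the $r$th. We then find the worst case of this quantity over networks of all sizes with a binary measurement, given a bound $\kappa$ on the ratio of the fastest exit rate to the relaxation rate. All statements concern the Ornstein--Uhlenbeck model and small pathwise error $\eps$.

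Theorem \ref{thm:stat} treats constant rates, the setting of \cite{ST}. Under detailed balance the worst case requires $(\pi^{-2}+o(1))\log\kappa\log(1/\eps)$ sources. Cycles of affinity $A$ multiply this by an explicit factor, which is close to $A/4$ for large $A$. With unrestricted affinity the order is $\sqrt\kappa\log(1/\eps)$.

Theorems \ref{thm:p} and \ref{thm:all} show that the logarithmic dependence on $\eps$ is lost when the rates vary periodically. Switching between just two symmetric generators can force $\exp\big((1+o(1))\sqrt{\log2\,\log(1/\eps)}\big)$ sources, and the constant in this exponent is sharp. With no limit on the number of generators, the order is $\kappa/\sqrt\eps$.

The upper bounds for constant rates combine two known tools. One is the rational approximation bound for solutions of Lyapunov equations \cite{Penzl,BES,BT}. Under detailed balance this bound and Lemma \ref{lem:opt} already give the upper half of Theorem \ref{thm:stat}. The other is the affinity inequality of Ohga, Ito and Kolchinsky \cite{OIK}. Our contributions are the networks that show these bounds to be sharp, and both halves of the results for time-varying rates.

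We state the results in \S\ref{sec:model} and prove them in \S\ref{sec:const} and \S\ref{sec:vary}. In \S\ref{sec:HH} we apply the upper bound to the Hodgkin--Huxley potassium channel. Lemmas are proved in the appendix.

\section{Model}\label{sec:model}

\subsection{Ornstein--Uhlenbeck Process on a Network}

Consider a directed graph with $n$ nodes and $m$ edges. Edge $k$ leads from $i(k)$ to $j(k)$, has stoichiometry vector $\zeta_k=e_{j(k)}-e_{i(k)}$, and has rate $\alpha_k(t)\ge0$. The rates are deterministic and piecewise continuous, with a common period. Let $Q(t)$ be the generator, let $L=Q\tp$, and let $P_{s,t}$ be the transition matrix, so that $\partial_tP_{s,t}=P_{s,t}Q(t)$. Let $\mu(t)$ be a positive probability vector of the same period that solves $\dot\mu=L\mu$. We call the network \emph{stationary} if $Q$ and $\mu$ are constant.

The fluctuations of a large population of independent walkers, divided by the square root of its size, are modeled by
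\begin{equation}
dX=LX\,dt+B\,dW,\qquad X(0)=0,\qquad Y=M\tp X .
\end{equation}
Here $W$ is an $m$-dimensional Brownian motion for a filtration $(\mathcal F_t)$, the $k$th column of $B$ is $\sqrt{\mu_{i(k)}\alpha_k}\,\zeta_k$, and $M\in\{0,1\}^n$ is the measurement. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. We assume the following.
\begin{enumerate}
\item[A1.] $|B(t)\tp f|^2\ge2\var_{\mu(t)}f$ for all $t$ and all $f\in\R^n$.
\item[A2.] $-Q_{ii}(t)\le\kappa$ for all $i$ and $t$.
\end{enumerate}
\emph{Remark.} In the stationary case, A1 says that the symmetrization of $Q$ in $L^2(\mu)$ has spectral gap at least one. For an irreducible chain this is a choice of time unit, which does not affect the errors defined below. Thus $\kappa$ bounds the separation of timescales.

\medskip
The \emph{affinity} of a simple directed cycle in a stationary network is the sum of $\log(Q_{ij}/Q_{ji})$ over its edges $i\to j$. It may be infinite. Detailed balance holds exactly when all affinities vanish.

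Solving the linear equation gives
\[
Y(t)=\int_0^th_s(t-s)\tp dW(s),\qquad h_s(\tau)=B(s)\tp P_{s,s+\tau}M .
\]
For $u(s)=P_{s,t}f$ the mean under $\mu(s)$ is constant, and differentiation gives
\[
\frac{d}{ds}\var_{\mu(s)}u(s)=\sum_{i,j}\mu_iQ_{ij}(u_j-u_i)^2=|B(s)\tp u(s)|^2 .
\]
By A1, this variance is at most $e^{-2(t-s)}\var_{\mu(t)}f$. Let $\langle\cdot\rangle$ denote the average over one period in $s$. Integrating and averaging, we obtain for every bounded $f(t)$ of the same period and every $x\ge0$
\begin{equation}\label{eq:energy}
\Big\langle\int_x^\infty|B(s)\tp P_{s,s+\tau}f(s+\tau)|^2d\tau\Big\rangle\le e^{-2x}\big\langle\var_{\mu(s)}f(s)\big\rangle,
\end{equation}
with equality when $x=0$.

\subsection{Reductions of the Sample Space}

An \emph{$r$-source reduction} consists of an $r$-dimensional standard $(\mathcal F_t)$-Brownian motion $Z$ and a jointly measurable, square integrable process $\tilde Y$ adapted to the filtration of $Z$. Its error is
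\[
R=\liminf_{t_*\to\infty}\frac1{t_*}\int_0^{t_*}E\big[(\tilde Y(t)-Y(t))^2\big]\,dt .
\]
The reductions in \cite{ST} take $Z$ to be $r$ of the coordinates of $W$. Our definition lets $Z$ mix the coordinates, with weights that may depend on the entire past. It also lets $\tilde Y$ be a nonlinear functional of $Z$ with unlimited memory.

Define the \emph{importance matrix}
\[
K(s)=\int_0^\infty h_s(\tau)h_s(\tau)\tp d\tau .
\]
In the stationary case, $K_{kk}$ is the edge importance $R_k$ of \cite{ST}, taken per walker. Write $\tail_rK$ for the sum of the eigenvalues of $K$ other than the $r$ largest. By Ky Fan's principle,
\begin{equation}\label{eq:fan}
\tail_rK(s)=\min_{\dim V\le r}\int_0^\infty\dist(h_s(\tau),V)^2d\tau .
\end{equation}

\begin{lemma}\label{lem:opt}
Every $r$-source reduction has error at least $E_r:=\langle\tail_rK(s)\rangle$. For $r\le m$, let the columns of $U(t)$ be orthonormal eigenvectors for the $r$ largest eigenvalues of $K(t)$. Then the error $E_r$ is attained by
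\[
dZ=U\tp dW,\qquad d\tilde X=L\tilde X\,dt+BU\,dZ,\qquad\tilde X(0)=0,\qquad\tilde Y=M\tp\tilde X .
\]
\end{lemma}

For a class of networks, consider the least $r$ such that $E_r\le\eps$ for every member of the class and every binary $M$. We use three classes, each subject to A1 and A2 and containing networks of all sizes:
\begin{itemize}
\item $\rs(\eps,\kappa,A)$ refers to stationary networks with all affinities at most $A\in[0,\infty]$;
\item $r_p(\eps,\kappa)$ refers to periodic networks whose matrices $Q(t)$ span a space of dimension at most $p$;
\item $r_\infty(\eps,\kappa)$ refers to all periodic networks.
\end{itemize}
The second class reflects the usual form of gating models. Under any voltage waveform, the Hodgkin--Huxley potassium generators lie in a space of dimension two, and the sodium generators in a space of dimension four. Below, $\asymp$ denotes equality up to absolute constant factors.

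\begin{theorem}\label{thm:stat}
(a) Let $\kappa\ge2$, $0<\eps\le10^{-2}$, $0\le A\le\infty$, and $D=\min(1+A,\sqrt\kappa)$. Then
\[
\rs(\eps,\kappa,A)\asymp D\,\log\frac{e\kappa}{D^2}\,\log\frac1\eps .
\]
(b) Fix $A<\infty$. As $\kappa\to\infty$ and $\eps\to0$, at any relative speed,
\[
\rs(\eps,\kappa,A)=(1+o(1))\,\frac{\log\kappa\,\log(1/\eps)}{2\pi\arctan(2\pi/A)} .
\]
For $A=0$ the denominator is $\pi^2$, and the lower bounds hold for linear chains in which only one end state is observed.
\end{theorem}

\begin{theorem}\label{thm:p}
Fix an integer $p\ge2$ and $\kappa\ge2$. As $\eps\to0$,
\[
\log r_p(\eps,\kappa)=(1+o(1))\sqrt{\log p\,\log(1/\eps)} .
\]
The lower bound holds for networks that have one observed state and switch among $p$ symmetric generators.
\end{theorem}

\begin{theorem}\label{thm:all}
For $\kappa\ge2$ and $0<\eps\le10^{-5}$ we have $r_\infty(\eps,\kappa)\asymp\kappa/\sqrt\eps$. The lower bound holds for networks in which $Q(t)$ is symmetric for all $t$.
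\end{theorem}

\subsection{Complete Graph Example}

Let $\Pi$ be the $n\times n$ matrix with all entries $1/n$. Take $Q=\Pi-I$ with $n$ even, and observe half of the nodes. Then $h(\tau)=e^{-\tau}B\tp M$. The $n^2/2$ edges between the two halves share the variance $1/4$ equally, so the best edge selection must keep at least $(1-4\eps)n^2/2$ of them. But $K$ has rank one, so a single mixed source reproduces $Y$ exactly. Lower bounds for edge selection therefore say little about general reductions.

\section{Analysis for Constant Rates}\label{sec:const}

\subsection{Spectral Estimates}

In this section the network is stationary and $T=-Q$. Let $\Omega$ be the numerical range of $T$ on the complex functions of mean zero in $L^2(\mu)$. For $z,w$ in the open right half-plane, put
\[
g(z,w)=\log\frac{|z+\bar w|}{|z-w|}>0 .
\]

\begin{lemma}\label{lem:upper}
Let $b(z)=\prod_{j=1}^r(z-w_j)/(z+\bar w_j)$, where $\re w_j>0$. Then
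\begin{equation}\label{eq:adi}
E_r\le\|b(T)(M-\mu\tp M)\|_\mu^2\le6\sup_\Omega|b|^2\,\var_\mu M .
\end{equation}
If all affinities are at most $A$, then every $z\in\Omega$ satisfies
\begin{equation}\label{eq:range}
\re z\ge1,\qquad|z|^2\le2\kappa\re z,\qquad|\im z|\le\frac A{2\pi}\re z .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:lower}
Suppose that $T$ is normal on $L^2(\mu)$, and let $z_1,\dots,z_N$ be distinct nonzero eigenvalues. Suppose that the projection of $M$ on each of these $N$ eigenspaces has squared norm at least $c/N$, where $c>0$. Let $\Gamma=\max_j\sum_{l\ne j}g(z_j,z_l)$. Then for $r<N$,
\[
E_r\ge c\,(1-r/N)^2e^{-2\Gamma}.
\]
\end{lemma}

The sharp constant comes from one integral. For $|y|\le\theta<\pi/2$, put $\delta=\pi/2-\theta$ and
\[
F_y(x)=\sum_\pm g(e^{x+iy},e^{\pm i\theta})=\sum_\pm\frac12\log\frac{\cosh x+\cos(\theta\pm y)}{\cosh x-\cos(\theta\mp y)} .
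\]
Each term is even and decreases in $|x|$, because $\cos(\theta+y)+\cos(\theta-y)>0$. Integrating the identity $\int_\R(\cosh x+\cos u)^{-1}dx=2u/\sin u$ against $\sin u\,du$ gives
\[
\int_\R\log\frac{\cosh x+\cos u}{\cosh x+\cos v}\,dx=v^2-u^2\qquad(0\le u,v\le\pi).
\]
The two terms of $F_y$ therefore have integrals $\delta(\pi\pm2y)$, and
\begin{equation}\label{eq:int}
\int_\R F_y(x)\,dx=2\pi\delta\qquad\text{for all }|y|\le\theta .
\end{equation}

\subsection{Two Families of Networks}

\textbf{Linear chains.} Let $\eta=(\log\kappa)/N$. Consider the probability measure with mass $1/2$ at $0$ and mass $1/(2N)$ at each point $e^{j\eta}$, $0\le j<N$. We use the classical correspondence between such measures and birth--death chains \cite{KM}.

Let $\mathsf J$ be the matrix of multiplication by $x$ in the basis of orthonormal polynomials of this measure. Choose their signs so that the entries next to the diagonal are negative. By the Perron--Frobenius theorem, the kernel of this tridiagonal matrix is spanned by a positive unit vector $v$, and $v_1^2=1/2$. Then
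\[
Q=-\operatorname{diag}(v)^{-1}\,\mathsf J\,\operatorname{diag}(v)
\]
generates a linear chain that is reversible for $\mu_i=v_i^2$. Its gap is one, and its exit rates are $\mathsf J_{ii}\le\kappa$.

The measurement $M=e_1$ has squared projection $v_1^2/(2N)=1/(4N)$ on the eigenspace of each nonzero eigenvalue. By monotonicity and \eqref{eq:int} with $\theta=0$, we have $\Gamma\le\sum_{j\ge1}F_0(j\eta)\le\pi^2/(2\eta)$. Lemma \ref{lem:lower} gives
\begin{equation}\label{eq:chain}
E_r\ge\tfrac14(1-r/N)^2\exp(-\pi^2N/\log\kappa).
\end{equation}

\medskip\noindent
\textbf{Driven rings joined at a hub.} Choose an even $\ell\ge4$, a number $x_0>1$, and $\theta\in(0,\pi/2)$ such that
\begin{equation}\label{eq:cond}
\tan\theta\le\Big(1-\frac1{x_0}\Big)\cot\frac\pi\ell\,\tanh\frac A{2\ell},\qquad\Lambda:=\log\frac{8\kappa}{x_0\ell^2}>0 .
\end{equation}
Let $N$ be even, and put $\eta=2\Lambda/N$ and $x_j=x_0e^{j\eta}$ for $0\le j<N/2$. Ring $j$ has $\ell$ states, with forward and backward rates $u_j^\pm$ defined by
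\[
(u_j^++u_j^-)\big(1-\cos\tfrac{2\pi}\ell\big)=x_j-1,\qquad(u_j^+-u_j^-)\sin\tfrac{2\pi}\ell=x_j\tan\theta .
\]
By \eqref{eq:cond}, $(u_j^+-u_j^-)/(u_j^++u_j^-)\le\tanh(A/2\ell)$. Hence the rates are nonnegative and $0<\log(u_j^+/u_j^-)\le A/\ell$.

Add one hub state. Every ring state jumps to the hub at rate $1$, and the hub jumps to every ring state at rate $2/(N\ell)$. Then $\mu$ gives mass $1/2$ to the hub and $1/(N\ell)$ to each other state. A simple cycle uses at most $\ell$ ring edges, and its hub edges make no net contribution to its affinity. So all affinities are at most $A$. Since $\sin(\pi/\ell)\ge2/\ell$, the exit rates on ring $j$ are at most $x_j\ell^2/8\le\kappa$.

The operator $T$ has an orthogonal basis of eigenfunctions:
\begin{itemize}
\item the constant function, with eigenvalue $0$;
\item the function equal to $-1$ at the hub and $1$ elsewhere, with eigenvalue $2$;
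\item functions of mean zero that vanish at the hub and are constant on each ring, with eigenvalue $1$;
\item the nonconstant Fourier modes of each ring, extended by zero, whose eigenvalues have real part at least $1$.
\end{itemize}
Thus $T$ is normal and A1 holds. The two fundamental modes of ring $j$ have eigenvalues $x_j(1\pm i\tan\theta)$.

Let $M$ be the indicator of $\ell/2$ consecutive states in every ring. Its squared projection on each fundamental mode is $N^{-1}(\ell\sin(\pi/\ell))^{-2}\ge1/(\pi^2N)$. For these $N$ eigenvalues,
\[
\Gamma\le g(e^{i\theta},e^{-i\theta})+2\sum_{j\ge1}F_\theta(j\eta)\le\log\frac1{\sin\theta}+\frac{2\pi\delta}\eta .
\]
Lemma \ref{lem:lower} gives
\begin{equation}\label{eq:ring}
E_r\ge\pi^{-2}\sin^2\theta\,(1-r/N)^2\exp(-2\pi\delta N/\Lambda).
\end{equation}

\subsection{Proof of Theorem \ref{thm:stat}}

\emph{Part (a), upper bound.} For integers $j$ with $1\le2^j\le2\kappa$, let $D_j=\min(D,\sqrt{\kappa2^{-j}})\ge2^{-1/2}$. By \eqref{eq:range}, the strips $2^j\le\re z\le2^{j+1}$ cover $\Omega$, and $|\im z|\le2^{j+1}D_j$ on the part of $\Omega$ in strip $j$. That part is covered by at most $\lceil4D_j\rceil\le6D_j$ squares of side $2^j$ lying in the strip. The total number of squares is $O(D\log(e\kappa/D^2))$.

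If $w$ is the center of a square containing $z$, then $|z-w|/|z+\bar w|\le2^{-1/2}/2.5<1/3$. Put a zero of $b$ with multiplicity $\lceil\log_9(6/\eps)\rceil$ at each center. All factors of $b$ have modulus at most one on $\Omega$, so \eqref{eq:adi} gives $E_r\le\eps\var_\mu M\le\eps$.

\medskip\noindent
\emph{Part (a), lower bound.} Let $r=\rs$, which is at least one, and take $N=2r$. By \eqref{eq:chain},
\[
r\ge\frac{\log\kappa}{2\pi^2}\log\frac1{16\eps}.
\]
This proves the claim when $D<23$.

When $D\ge23$, let $\ell$ be the largest even integer not exceeding $D-1$. Then $\max(20,D/2)\le\ell\le A$. Take $x_0=2$ and $\tan\theta=\ell/20$. Condition \eqref{eq:cond} holds, because $\cot(\pi/\ell)\ge\ell/4$, $\tanh(1/2)>0.4$, and $\Lambda=\log(4\kappa/\ell^2)\ge\log(e\kappa/D^2)$. Also $\sin^2\theta\ge1/2$ and $\delta\le20/\ell$. Now \eqref{eq:ring} gives
\[
r\ge\frac{\ell\Lambda}{80\pi}\log\frac1{8\pi^2\eps}.
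\]
This suffices because $8\pi^2<80$ and $\eps\le10^{-2}$.

\medskip\noindent
\emph{Part (b), upper bound.} Let $\theta=\arctan(A/2\pi)$, so that $\delta=\arctan(2\pi/A)$. Every point of $\Omega$ has the form $e^{x+iy}$ with $0\le x\le\log2\kappa$ and $|y|\le\theta$. Fix $\omega\in(0,1)$. By \eqref{eq:int} and Dini's theorem, there are $0<\eta_0<a$ such that
\[
2\int_{\eta_0}^aF_y(x)\,dx\ge2\pi\delta(1-\omega)\qquad\text{for all }|y|\le\theta .
\]
Set $\eta=4\pi\delta(1-\omega)/\log(6/\eps)$, which is less than $\eta_0$ for small $\eps$. Put zeros of $b$ at $e^{j\eta\pm i\theta}$ for all integers $j$ with $-a\le j\eta\le\log2\kappa+a$. These are double zeros if $\theta=0$. Comparing the sum on each side of $x$ with an integral gives
\[
-\log|b(e^{x+iy})|=\sum_jF_y(x-j\eta)\ge\frac2\eta\int_\eta^aF_y\ge\frac12\log\frac6\eps .
\]
By \eqref{eq:adi}, $\rs\le2(\log2\kappa+2a)/\eta+2$. Since $\omega$ is arbitrary, the upper bound follows.

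\medskip\noindent
\emph{Part (b), lower bound.} For $A>0$, fix $0<\theta<\arctan(A/2\pi)$ and $\omega\in(0,1)$. Choose $\ell$ and $x_0$ so large that the first condition in \eqref{eq:cond} holds. Then $\Lambda=\log\kappa-O(1)$. Let $N$ be the largest even integer not exceeding $(1-\omega)\Lambda\log(1/\eps)/(2\pi\delta)$. For $r\le(1-\omega)N$, \eqref{eq:ring} gives
\[
E_r\ge\pi^{-2}\omega^2\sin^2\theta\;\eps^{1-\omega},
\]
which exceeds $\eps$ when $\eps$ is small. Hence $\rs>(1-\omega)N$. Now let $\omega\to0$ and $\theta\to\arctan(A/2\pi)$. For $A=0$, argue in the same way from \eqref{eq:chain}, with $\delta=\pi/2$ and $\Lambda=\log\kappa$. \qed

\section{Analysis for Time-Varying Rates}\label{sec:vary}

Both lower bounds use generators of the form
\begin{equation}\label{eq:form}
Q(t)=\Delta(t)+\Pi-I,
\end{equation}
where $\Delta(t)$ is a symmetric generator. For these networks $\mu$ is uniform, and the term $\Pi-I$ ensures A1. Let $P^0_{s,t}$ be the transition matrix of $\Delta$, and let $\dist_\mu$ denote distance in $L^2(\mu)$.

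\begin{lemma}\label{lem:transfer}
For a network of the form \eqref{eq:form} and any $s$, there is a subspace $V\subseteq\R^n$ of dimension at most $r+1$, containing the constants, such that
\[
\tail_rK(s)\ge2e^{-2}\int_s^{s+1}\dist_\mu(P^0_{s,t}M,V)^2dt .
\]
\end{lemma}

The next lemma constructs switching signals. A \emph{protocol} is a finite list of pairs $(a_1,y_1),\dots,(a_l,y_l)$, with letters $a_i\in\{1,\dots,p\}$ and $y_i>0$. It may be empty. Its \emph{length} is $\sum y_i$. Given matrices $H_1,\dots,H_p$, its \emph{propagator} is $e^{y_1H_{a_1}}\cdots e^{y_lH_{a_l}}$. For a word $v=a_1\cdots a_d$, write $H_v=H_{a_1}\cdots H_{a_d}$.

\begin{lemma}\label{lem:steer}
Fix $p$ and $d$, and let $\nu=1+p+\dots+p^d$. There is a constant $C=C(p,d)$ with the following property. Suppose that $\|H_a\|\le2$ for all $a$, in some operator norm. Let $0<x\le1$, and let $\mathcal W$ be a protocol of length at most $x$. Then there are protocols $\mathcal U_1,\dots,\mathcal U_\nu$, each of length at most $dx$, such that the propagators $G_i$ of the concatenations $\mathcal U_1\mathcal W\,\mathcal U_2\mathcal W\cdots\mathcal W\,\mathcal U_i$ satisfy the following. For every word $v$ of $d$ letters there are real $c_1,\dots,c_\nu$ with
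\[
\sum_i|c_i|\le Cx^{-d},\qquad\Big\|\sum_ic_iG_i-H_v\Big\|\le Cx .
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:p}}

\emph{Upper bound.} Fix $s$ and $\tau_*>0$, and write $P(\tau)=P_{s,s+\tau}$ for $0\le\tau\le\tau_*$. We use the maximum absolute row sum norm, in which $\|P\|=1$ and $\|Q\|\le2\kappa$. We claim that for each integer $q\ge0$ there is a matrix function $\hat P_q$, all of whose entries lie in one space of functions of dimension at most $qp^q$, such that
\[
\sup_\tau\|P(\tau)-\hat P_q(\tau)\|\le d_q:=(\kappa\tau_*)^qp^{-q(q+1)/2}.
\]
Take $\hat P_0=0$. For the induction step, write
\[
P(\tau)=\int_0^\tau\hat P_{q-1}(y)Q(s+y)\,dy+\Big[I+\int_0^\tau(P-\hat P_{q-1})(y)Q(s+y)\,dy\Big].
\]
The entries of $Q$ lie in a space of functions of dimension at most $p$. So the entries of the first term lie in a space of dimension at most $(q-1)p^q$. The bracket is Lipschitz with constant $2\kappa d_{q-1}$. Replace it by its midpoint value on each of $p^q$ equal subintervals. This adds $p^q$ dimensions and makes an error of at most $\kappa\tau_*p^{-q}d_{q-1}=d_q$, which proves the claim.

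The vectors $B(s)\tp\hat P_q(\tau)M$ span a space of dimension at most $qp^q$. By A2, $|B\tp f|^2\le4\kappa\max_i|f_i|^2$. Therefore \eqref{eq:energy} and \eqref{eq:fan} give
\[
E_{qp^q}\le4\kappa\tau_*d_q^2+e^{-2\tau_*}.
\]
With $\tau_*=q^2\log p$, the right side is $p^{-q^2+O(q\log q)}$. It is at most $\eps$ for some $q=(1+o(1))\sqrt{\log(1/\eps)/\log p}$, which proves the upper bound.

\medskip\noindent
\emph{Lower bound: the network.} Fix $d$. Let $J$ be large, and put $q=dJ$ and $\rho=J^{-2}$. Implicit constants below depend only on $p$ and $d$.

The states are the words of at most $q$ letters, so $n\le2p^q$. For each word $w$ with fewer than $q$ letters and each letter $a$, join $w$ to $aw$ by an edge labeled $a$. Let $\Delta_a$ be the symmetric generator with rate $1/2$ across each edge labeled $a$. A state meets at most two such edges, so $\Delta_a+\Pi-I$ has exit rates at most $2$. We observe the root: $M=e_\emptyset$.

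Introduce the norm $\|f\|_\rho^2=\sum_w\rho^{-2|w|}f_w^2$, where $|w|$ is the number of letters in $w$. The vectors $\hat e_w=\rho^{|w|}e_w$ are orthonormal for it. Define contractions $S_a$ by $S_a\hat e_w=\hat e_{aw}$, with $S_a\hat e_w=0$ when $|w|=q$. Put $H_a=2\rho\Delta_a$. Then $H_a-S_a$ is the sum of a diagonal matrix of norm at most $2\rho$ and the map $\hat e_{aw}\mapsto\rho^2\hat e_w$. Hence
\begin{equation}\label{eq:shift}
\|H_a-S_a\|_\rho\le3\rho,\qquad\|H_a\|_\rho\le2 .
\end{equation}

\medskip\noindent
\emph{The signal.} Let $\gamma=\nu(d+1)$, and put $x_j=\rho\gamma^{j-J}$ for $0\le j\le J$. Start with the protocol $\mathcal W_0=(1,x_0)$. Apply Lemma \ref{lem:steer} to $\mathcal W_j$ with $x=x_j$, call the resulting propagators $G_i^{(j)}$, and set
\[
\mathcal W_{j+1}=\mathcal U_1\mathcal W_j\,\mathcal U_2\mathcal W_j\cdots\mathcal U_\nu\mathcal W_j .
\]
Its length is at most $\gamma x_j=x_{j+1}$, so the construction can continue. The signal repeats $\mathcal W_J$ periodically, where a pair $(a,y)$ means that $\Delta(t)=\Delta_a$ for a time $2\rho y$. The period is at most $2\rho^2\le1/2$.

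One period contains $\nu^J$ disjoint copies of $\mathcal W_0$, indexed by $\mathbf i=(i_{J-1},\dots,i_0)$. Suppose that a period begins at $t_0$, and that $t$ lies at offset $2\rho y$ in copy $\mathbf i$, where $0\le y\le x_0$. Then $P^0_{t_0,t}M$ equals
\[
f_{\mathbf i}(y)=G^{(J-1)}_{i_{J-1}}\cdots G^{(0)}_{i_0}e^{yH_1}M .
\]

\medskip\noindent
\emph{The trajectory is far from every small subspace.} Split a word $w$ of $q$ letters into blocks $v_{J-1}\cdots v_0$ of $d$ letters. Let $c_{\mathbf i}$ be the product of the coefficients that Lemma \ref{lem:steer} assigns to these blocks at the respective levels. Then
\[
\sum_{\mathbf i}|c_{\mathbf i}|\le\Theta:=C^J\prod_{j<J}x_j^{-d},\qquad\log\Theta=\tfrac12dJ^2\log\gamma+O(J\log J).
\]
The sum $\sum c_{\mathbf i}f_{\mathbf i}(y)$ is a product of $J+1$ operators applied to $\hat e_\emptyset$. By Lemma \ref{lem:steer} and \eqref{eq:shift}, these operators are within $O(\rho)$ of the contractions $S_{v_{J-1}},\dots,S_{v_0},I$. Thus for large $J$,
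\[
\Big\|\sum_{\mathbf i}c_{\mathbf i}f_{\mathbf i}(y)-\hat e_w\Big\|_\rho\le(1+O(\rho))^{J+1}-1\le\frac14 .
\]

Let $V'$ be any subspace of dimension at most $p^q/2$. Among the $p^q$ orthonormal vectors $\hat e_w$ with $|w|=q$, one has $\rho$-distance at least $2^{-1/2}$ from $V'$. So for every $y$, some $f_{\mathbf i}(y)$ has $\rho$-distance at least $1/(4\Theta)$ from $V'$. Since $\|f\|_\mu\ge n^{-1/2}\rho^q\|f\|_\rho$, integration over the period beginning at $t_0$ gives
\begin{equation}\label{eq:far}
\int\dist_\mu(P^0_{t_0,t}M,V')^2dt\ge\frac{2\rho x_0\,\rho^{2q}}{16\,n\,\Theta^2}.
\end{equation}

For any $s$, the interval $[s,s+1]$ contains a full period beginning at some $t_0\le s+1/2$. We have $P^0_{s,t}=P^0_{s,t_0}P^0_{t_0,t}$. Since $\|\Delta_a\|_\mu\le2$, the inverse of $P^0_{s,t_0}$ has norm at most $e$. Apply Lemma \ref{lem:transfer}, and then \eqref{eq:far} with $V'=(P^0_{s,t_0})^{-1}V$. For $r+1\le p^{dJ}/2$ this gives
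\[
E_r\ge\exp\big(-dJ^2\log\gamma-O(J\log J)\big).
\]
The right side exceeds $\eps$ for some $J=(1-o(1))\sqrt{\log(1/\eps)/(d\log\gamma)}$. Consequently
\[
\liminf_{\eps\to0}\frac{\log r_p(\eps,\kappa)}{\sqrt{\log(1/\eps)}}\ge\log p\,\sqrt{\frac d{\log\gamma}} .
\]
Finally let $d\to\infty$. Then $(\log\gamma)/d\to\log p$, and the lower bound follows. \qed

\subsection{Proof of Theorem \ref{thm:all}}

\emph{Upper bound.} We have $h_s'(\tau)=B(s)\tp P_{s,s+\tau}Q(s+\tau)M$, and the entries of $QM$ are at most $\kappa$ in absolute value. By \eqref{eq:energy}, $\langle\int_x^\infty|h_s'|^2\rangle\le\kappa^2e^{-2x}$. Writing $e^\tau=1+\int_0^\tau e^xdx$, we obtain
\[
\Big\langle\int_0^\infty e^\tau|h_s'(\tau)|^2d\tau\Big\rangle\le2\kappa^2 .
\]
Let $\tau_j=-2\log(1-j/r)$ for $0\le j<r$, and use the span of the vectors $h_s(\tau_j)$ in \eqref{eq:fan}. For $j\le r-2$ we have $\tau_{j+1}-\tau_j\le4/(r-j)=4e^{\tau_j/2}/r$. The Cauchy--Schwarz inequality gives
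\[
\int_{\tau_j}^{\tau_{j+1}}|h_s(\tau)-h_s(\tau_j)|^2d\tau\le\frac8{r^2}\int_{\tau_j}^{\tau_{j+1}}e^\tau|h_s'(\tau)|^2d\tau .
\]
By \eqref{eq:energy}, the times beyond $\tau_{r-1}$ contribute at most $r^{-4}$ on average. Hence $E_r\le17\kappa^2/r^2$.

\medskip\noindent
\emph{Lower bound.} Let $r\ge1$ and $N=2r+2$. The states are the vectors $(\sigma_0,\dots,\sigma_N)\in\{0,1\}^{N+1}$, and the measurement is $\sigma_0$. Divide a period of length one into $N$ equal slots. During slot $j$, let $\Delta(t)$ exchange $\sigma_0$ and $\sigma_j$ at rate $\kappa-1$. Then \eqref{eq:form} satisfies A2.

The functions $\chi_i=2\sigma_i-1$ are orthonormal with mean zero, and $M=(1+\chi_0)/2$. Running $\Delta$ for a time $y$ in slot $j$ fixes $\chi_i$ for $i\ne0,j$, and sends $\chi_0$ to
\[
(1-a(y))\chi_0+a(y)\chi_j,\qquad a(y)=\tfrac12\big(1-e^{-2(\kappa-1)y}\big).
\]
Put $a=a(1/N)$. Given $s$, relabel the slots cyclically so that $s$ lies in slot $N$. Then slots $1,\dots,N-1$ follow in full within $[s,s+1]$.

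Let $t$ lie at offset $y$ in slot $j$, and let $1\le i,j\le N-1$. The coefficient of $\chi_i$ in $P^0_{s,t}\chi_0$ is $0$ if $i>j$, is $a(y)$ if $i=j$, and is $(1-a(y))\,a\,(1-a)^{j-1-i}$ if $i<j$. If $S$ is the matrix with ones just above the diagonal, these coefficients form the matrix
\[
\big[a(y)I+(a-a(y))S\big]\big[I-(1-a)S\big]^{-1}.
\]
For $3/(4N)\le y\le1/N$, concavity gives $a(y)\ge3a/4$. The least singular values of the two factors are then at least $a/2$ and $1/2$. So the squared distances of the columns from any subspace of dimension at most $r$ sum to at least $(N-1-r)a^2/16$.

The subspace in Lemma \ref{lem:transfer} contains the constants, so its projection on the span of $\chi_1,\dots,\chi_{N-1}$ has dimension at most $r$. Also $a\ge\frac14\min(1,\kappa/4r)$. Integrating over $y$ gives
\[
E_r\ge2e^{-2}\cdot\frac1{4N}\cdot\frac14\cdot\frac{(N-1-r)a^2}{16}\ge\frac{e^{-2}}{4096}\min\Big(1,\frac\kappa{4r}\Big)^2 .
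\]
Since $e^{-2}/4096>10^{-5}$, taking $r=r_\infty(\eps,\kappa)$ proves the lower bound. \qed

\section{Application: The Hodgkin--Huxley Potassium Channel}\label{sec:HH}

At a fixed voltage the five-state potassium chain is reversible. Take $\alpha_n+\beta_n$ as the unit of rate, so that the nonzero eigenvalues of $T$ are $1,2,3,4$. The function $b$ with zeros $1.2$ and $3.3$ has modulus less than $0.062$ at these four points. The first inequality in \eqref{eq:adi} gives
\[
E_2<0.004\,\var_\mu M\qquad\text{at every voltage.}
\]

For comparison, take the voltage at which $\alpha_n=\beta_n$. At the state with $j$ open gates, $e^{\tau Q}M$ has the value $(1+e^{-\tau})^j(1-e^{-\tau})^{4-j}/16$. The pair of edges between $j$ and $j+1$ open gates therefore carries the fraction
\[
\frac1{15}\binom3j\int_0^1x(1+x)^{2j}(1-x)^{6-2j}dx
\]
of the variance. Keeping the best two edges leaves a relative error of $71/840$, or about $8.5\%$. Using two sources for the best two reciprocal pairs leaves about $1.2\%$.

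\section{Discussion}

\textbf{What limits the reduction.} Edge selection uses the diagonal of the importance matrix, while the optimal reduction uses its spectrum. Under A1 and A2 the number of mixed sources can be bounded independently of the size of the graph. For constant rates and fixed accuracy, the worst case grows with the number of decades of timescales and with the strength of the driving around cycles. For varying rates, the network can store noise from different moments in different hidden states, and this happens even with instantaneous detailed balance.

\medskip\noindent
\textbf{Paths and distributions.} As in \cite{ST}, the error compares paths on a common filtered space. It matters that $Z$ is a Brownian motion for the full filtration. If only the law of a stationary $Y$ is wanted, spectral factorization represents it with one source; see \cite{Goldwyn} for channel models of this type. Our lower bounds do not apply to that problem. They also count sources rather than arithmetic operations.

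\medskip\noindent
\textbf{Scope of the examples.} The extremal networks grow as $\eps\to0$, as they must, since $E_{n-1}=0$. The signals in \S\ref{sec:vary} also switch faster as $\eps\to0$. We have not determined the worst case for voltage waveforms of bounded smoothness, or for a voltage that responds to the channel noise.

\appendix
\section{Proofs of the Lemmas}

\subsection{Proof of Lemma \ref{lem:opt}}

By the Kunita--Watanabe inequality, the covariation of $W$ and $Z$ has a predictable $m\times r$ density $U(s)$ of operator norm at most one. Fix $t$. It\^o's representation theorem gives $\tilde Y(t)=c+\int_0^t\phi(s)\tp dZ(s)$ for a constant $c$ and a predictable $\phi$. Writing $h=h_s(t-s)$, we have
\begin{align*}
E\big[(\tilde Y(t)-Y(t))^2\big]&=c^2+E\int_0^t\big(|h|^2-2h\tp U\phi+|\phi|^2\big)ds\\
&\ge E\int_0^t|h-U\phi|^2ds\ \ge\ E\int_0^t\dist(h,\operatorname{range}U(s))^2ds .
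\end{align*}
The range of $U(s)$ has dimension at most $r$ and does not depend on $t$. Integrate over $t\le t_*$, exchange the integrals, and apply \eqref{eq:fan}. For any fixed $x<t_*$, the result is at least
\[
\int_0^{t_*-x}\Big(\tail_rK(s)-\int_x^\infty|h_s(\tau)|^2d\tau\Big)ds .
\]
By \eqref{eq:energy}, $R\ge E_r-e^{-2x}$. Now let $x\to\infty$.

For the stated reduction, choose the eigenvectors measurably in $t$. Then $Z$ is a Brownian motion by L\'evy's characterization. The error at time $t$ is $\int_0^t|(I-U(s)U(s)\tp)h_s(t-s)|^2ds$. Its integral over $[0,t_*]$ is at most $\int_0^{t_*}\tail_rK(s)\,ds$, so $R\le E_r$. \qed

\subsection{Proof of Lemma \ref{lem:upper}}

The first part is the standard alternating direction argument; see \cite[\S2]{BES}. For a complex $f$ of mean zero, let
\[
G_f=\int_0^\infty(e^{-\tau T}f)(e^{-\tau T}f)^\dagger d\tau,
\]
where $\dagger$ is the conjugate transpose. Then $TG_f+G_fT^\dagger=ff^\dagger$, and hence
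\[
(T+\bar w)G_f(T+\bar w)^\dagger-(T-w)G_f(T-w)^\dagger=2(\re w)ff^\dagger .
\]
Applying this once for each factor of $b$ shows that $G_f-G_{b(T)f}$ is positive semidefinite of rank at most $r$. For $f=M-\mu\tp M$ we have $K=B\tp G_fB$. Therefore
\[
\tail_rK\le\operatorname{tr}\big(B\tp G_{b(T)f}B\big)=\|b(T)f\|_\mu^2,
\]
by the equality case of \eqref{eq:energy} applied to real and imaginary parts. The Crouzeix--Palencia theorem \cite{CP} states that if $b$ is holomorphic near the numerical range of a matrix $T$, then $\|b(T)\|$ is at most $1+\sqrt2$ times the maximum of $|b|$ on that range. Since $(1+\sqrt2)^2<6$, this proves \eqref{eq:adi}.

Now let $f$ have mean zero and $\|f\|_\mu=1$. Put $\varphi_{ij}=\mu_iQ_{ij}$. The corresponding point of $\Omega$ is $z=\sum_{i\ne j}\varphi_{ij}\bar f_i(f_i-f_j)$, and stationarity gives
\[
\re z=\frac12\sum_{i\ne j}\varphi_{ij}|f_i-f_j|^2,\qquad\im z=-\sum_{i\ne j}\varphi_{ij}\im(\bar f_if_j).
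\]
By A1, $\re z\ge1$. By A2, $I-T/\kappa$ is a stochastic matrix that preserves $\mu$, so it is a contraction on $L^2(\mu)$. Thus $|1-z/\kappa|\le1$, which is the second inequality in \eqref{eq:range}.

The third inequality is due to Ohga, Ito and Kolchinsky \cite{OIK}. We recall their argument, taking $A<\infty$. The net flow $(\varphi_{ij}-\varphi_{ji})_+$ is a nonnegative combination of unit flows around simple cycles. On the edges of such a cycle, put
\[
t_{ij}=\frac{\varphi_{ij}-\varphi_{ji}}{\varphi_{ij}+\varphi_{ji}}\le\frac12\log\frac{\varphi_{ij}}{\varphi_{ji}} .
\]
These positive numbers sum to at most $A/2$ around the cycle. The sum of $\im(\bar f_if_j)$ around the cycle is twice the signed area of the polygon with vertices $f_i$. The isoperimetric and Cauchy--Schwarz inequalities give
\[
\Big|\sum\im(\bar f_if_j)\Big|\le\frac1{2\pi}\Big(\sum|f_i-f_j|\Big)^2\le\frac A{4\pi}\sum\frac{|f_i-f_j|^2}{t_{ij}} .
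\]
Summing over the cycles with their weights yields $|\im z|\le(A/2\pi)\re z$. \qed

\subsection{Proof of Lemma \ref{lem:lower}}

Write $M=\sum_zM_z$ as a sum of eigenfunctions of $T$. The form $|B\tp f|^2$ is the quadratic form of $T+T^*$ on $L^2(\mu)$. By normality, the vectors $B\tp M_z$ are therefore orthogonal, with squared norms $2\re z\,\|M_z\|_\mu^2$. Also $h(\tau)=\sum_ze^{-z\tau}B\tp M_z$.

The compression $K'$ of $K$ to the span of the $N$ vectors $B\tp M_{z_j}$ thus has entries
\[
K'_{jl}=\|M_{z_j}\|_\mu\,G_{jl}\,\|M_{z_l}\|_\mu,\qquad G_{jl}=\frac{2\sqrt{\re z_j\re z_l}}{z_j+\bar z_l}.
\]
This Cauchy structure of Gramians was exploited in \cite{ASZ}. Cauchy's formula gives $\det G=\prod_{j<l}e^{-2g(z_j,z_l)}$, and likewise for each principal submatrix. Hence $(G^{-1})_{jj}\le e^{2\Gamma}$, and the trace of the inverse of $K'$ is at most $N^2e^{2\Gamma}/c$. Eigenvalue interlacing and the inequality between arithmetic and harmonic means give
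\[
\tail_rK\ge\tail_rK'\ge\frac{(N-r)^2}{\operatorname{tr}(K'^{-1})}\ge c\,(1-r/N)^2e^{-2\Gamma}.
\]
\qed

\subsection{Proof of Lemma \ref{lem:transfer}}

Let $V_0$ be a minimizer in \eqref{eq:fan}. Projecting $V_0$ on the range of $B(s)\tp$ does not increase its distance from any $h_s(\tau)$, so we may assume that it lies in that range. Let $V$ be its preimage under $B(s)\tp$. By A1 the kernel of $B(s)\tp$ consists of the constants, so $\dim V\le r+1$. Again by A1,
\[
\dist(B(s)\tp f,V_0)^2\ge2\dist_\mu(f,V)^2\qquad\text{for all }f .
\]
Since $\Pi\Delta=\Delta\Pi=0$, the function $P_{s,t}M$ differs from $e^{-(t-s)}P^0_{s,t}M$ by a constant. Restricting the integral in \eqref{eq:fan} to $\tau\le1$ proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:steer}}

Let $\mathbb A$ be the algebra of real polynomials in noncommuting variables $\xi_1,\dots,\xi_p$, modulo terms of degree greater than $d$. It has dimension $\nu$. Give it the inner product in which the monomials are orthonormal. Associate to a protocol the element $\prod_i\exp((y_i/x)\xi_{a_i})$, which is a truncated Chen series \cite{Chen}. For protocols of length at most $\nu(d+1)x$, these elements and their inverses are bounded in terms of $p$ and $d$.

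Call $e^{\xi_{a_1}}\cdots e^{\xi_{a_l}}$, where $0\le l\le d$, a \emph{basic element}. It comes from a protocol of length $lx$. The span of the basic elements contains
\[
(e^{\xi_{a_1}}-1)\cdots(e^{\xi_{a_l}}-1)=\xi_{a_1}\cdots\xi_{a_l}+\text{terms of higher degree},
\]
so it is all of $\mathbb A$.

Let $u$ come from a protocol of length at most $\nu(d+1)x$, and let $\psi$ be a linear functional on $\mathbb A$ of norm one. Since $u^{-1}$ is bounded, the functional $u'\mapsto\psi(uu')$ has norm bounded below. So it has modulus at least $c=c(p,d)>0$ at some basic element. It follows that for each proper subspace of $\mathbb A$, there is a basic element $u'$ for which $uu'$ is at distance at least $c$ from that subspace.

We can therefore choose $\mathcal U_1,\dots,\mathcal U_\nu$ in turn, so that the element $u_i$ of $\mathcal U_1\mathcal W\cdots\mathcal W\,\mathcal U_i$ is at distance at least $c$ from the span of $u_1,\dots,u_{i-1}$. The $u_i$ are bounded, and their determinant has modulus at least $c^\nu$. By Cramer's rule, each monomial $\xi_v$ of degree $d$ equals $\sum_ic_i'u_i$, with coefficients bounded in terms of $p$ and $d$.

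Substituting $xH_a$ for $\xi_a$ in the untruncated series for $u_i$ gives $G_i$. The terms of degree greater than $d$ have total norm at most
\[
\sum_{l>d}\frac{(2\nu(d+1)x)^l}{l!}=O(x^{d+1}).
\]
Hence $\|\sum_ic_i'G_i-x^dH_v\|=O(x^{d+1})$, and we take $c_i=x^{-d}c_i'$. \qed

\end{document}
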